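# Worst-case loss factor of ensemble approximate control variate estimators: A golden-ratio threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weights of an approximate control variate (ACV) estimator with $M$ low-fidelity models can be estimated from $K$ Gaussian batches in two ways. One can regress on the control variates, or insert the sample covariance of the models into the formula for the optimal weight. Regression always inflates the variance by the classical factor $\kappa=(K-2)/(K-M-2)$. We ask whether the plug-in weight, which exploits the known sample allocation, can do worse. Up to a relative error $O(1/(K-M))$, its worst-case inflation over all allocations and covariances is $\kappa$ when $\kappa$ is at most the golden ratio, and $(\kappa^2+\kappa+1)^2/(4\kappa^2+4\kappa)$ otherwise. The upper bound is non-asymptotic and covers every linear multi-fidelity scheme, regardless of its number of weights. The standard ACV-IS and ACV-MF schemes supply the matching lower bound. We deduce the number of batches that guarantees variance reduction, a conservative variance estimate, and an asymptotically sharp efficiency bound for Zellner's estimator in seemingly unrelated regressions.

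**Keywords.** multi-fidelity, approximate control variates, loss factor, Wishart distribution, generalized least squares

## 1 Introduction

This paper determines the largest price that an approximate control variate (ACV) estimator [1] can pay for using an estimated covariance in its weights. For $M$ control variates with known means, the price is classical. Estimating the weights from $K$ Gaussian batches multiplies the optimal variance by the loss factor [2]
$$
\mathcal L_{\rm cl}=1+\frac{M}{K-M-2}. \tag{1}
$$

Pham and Gorodetsky [3] brought this ensemble construction to controls with unknown means. Two different estimated weights appear in their paper. The analysis inserts the sample covariance of the models into the formula for the optimal ACV weight. Their Algorithm 2, written for one low-fidelity model, instead regresses the high-fidelity estimate on the control variate. Regression ignores the known overlap between the sample sets and always pays exactly (1). The plug-in weight uses this overlap, so one might expect it to pay no more. The closed forms in [3, Theorem 4], stated for very large or for equal sampling ratios, agree with that expectation. We ask whether it holds for all allocations.

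Later work on estimated covariances includes Bayesian stopping rules for pilot sampling [4] and minimax adjustments of a sample correlation [5]. Both papers observe numerically that the plug-in variance can be far below the true variance. In prediction-powered inference, a single estimated weight is analyzed in [6]. For many predictors, [7] gives a perturbation bound that also covers an estimated allocation, but depends on the smallest eigenvalue of the covariance.

The closest result we know that is uniform over designs and covariances is due to Kurata and Kariya [8], for generalized least squares. It rests on the Kantorovich inequality and bounds the loss factor by
$$
\mathbb E\,\frac{(l_{\max}+l_{\min})^2}{4\,l_{\max}l_{\min}}, \tag{2}
$$
where $l_{\max}$ and $l_{\min}$ are the extreme eigenvalues of a standard Wishart matrix. This bound lets the worst design depend on the realized sample covariance. For designs fixed in advance, we show that it is too large by a factor approaching 16 when $M$ is large and $K/M$ is near one.

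Let $\varphi=(1+\sqrt5)/2$. Our main results are:

1. Theorem 4, which identifies the worst-case loss factor. It matches (1) asymptotically when $K/M\ge\varphi^2\approx2.618$. Below this threshold it is strictly larger, and it eventually grows like $\mathcal L_{\rm cl}^2/4$.
2. Corollary 4.1, which gives the number of batches needed for variance reduction at correlation $R$. To leading order in $M$, the rule $K>M/R^2+2$ of [2, 3] extends to all allocations exactly when $R\le1/\varphi$.

Both rest on Theorem 1, an inequality between the true variance and the plug-in variance. Two further consequences are:

1. Theorem 5, a universal multiplier that makes the plug-in variance conservative in expectation.
2. Theorem 6, which replaces (2) by an asymptotically sharp constant for Zellner's estimator.

Section 2 defines the estimators. Section 3 states the main results, whose proofs are in the appendices. Section 4 gives the two consequences, Section 5 works through an example, and Section 6 concludes.

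## 2 Background

Let $Y_0$ be the high-fidelity output, with mean $\mu_0$, and let $Y_1,\dots,Y_M$ be low-fidelity outputs. Their joint covariance $\Sigma$ is positive definite. We write $C$ for its low-fidelity block and $c$ for the vector of covariances between $Y_0$ and the other outputs. Matrices carry the Frobenius inner product and norm, and $\circ$ is the entrywise product. For a random matrix $A$, we set $\operatorname{Var}[A]=\mathbb E\|A-\mathbb EA\|^2$. Throughout,
$$
p=M+1,\qquad \nu=K-1,\qquad d=\nu-p-1=K-M-3 .
$$

### 2.1 Approximate control variate estimator

Let $\mathcal Q_n(Y_i)$ be the average of $Y_i$ over $n$ shared inputs. Let $\mathcal Q_{r_in}(Y_i)$, with $r_i>1$, be its average over these inputs and $(r_i-1)n$ additional ones. The ACV estimator is
$$
\mathcal Q(\alpha)=\mathcal Q_n(Y_0)+\alpha^{\mathsf T}\Delta,\qquad \Delta_i=\mathcal Q_n(Y_i)-\mathcal Q_{r_in}(Y_i).
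$$
The additional inputs are independent across models in the ACV-IS scheme and nested in the ACV-MF scheme.

Put $f_i=1-1/r_i$ and $F_{ii}=f_i$. For $i\ne j$, put $F_{ij}=f_if_j$ for ACV-IS and $F_{ij}=\min(f_i,f_j)$ for ACV-MF. Then [1]
$$
n\operatorname{Var}[\mathcal Q(\alpha)]=\Sigma_{00}+2\alpha^{\mathsf T}(f\circ c)+\alpha^{\mathsf T}(C\circ F)\alpha . \tag{3}
$$
For a scheme $e$, we write the minimum of (3) as $(1-R_e^2)\Sigma_{00}$, with $R_e\ge0$.

### 2.2 Two estimated weights

An ensemble estimator averages $\mathcal Q(\hat\alpha)$ over $K$ independent batches, with $\hat\alpha$ computed from those same batches. As in [2, 3], we assume that the batch averages are jointly Gaussian. The *loss factor* $\mathcal L$ is the variance of the ensemble estimator divided by its variance under the optimal weight.

With hats denoting sample covariances across batches, the two weights of [3] are
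$$
\hat\alpha_{\rm reg}=-\widehat{\operatorname{Cov}}[\Delta,\Delta]^{-1}\widehat{\operatorname{Cov}}[\Delta,\mathcal Q_n(Y_0)],
\qquad
\hat\alpha_{\rm plug}=-(\hat C\circ F)^{-1}(f\circ\hat c).
$$
Since $\Delta$ has known mean zero, $\hat\alpha_{\rm reg}$ is a classical control variate weight. Its loss factor is therefore (1) for every allocation. From now on, $\mathcal L$ refers to the plug-in weight.

### 2.3 Linear schemes

Our upper bounds hold in a wider setting. Divide the inputs of a batch into $N$ disjoint groups of sizes $n_1=n,n_2,\dots,n_N$, and run all models on the first group. Let column $g$ of $X\in\mathbb R^{p\times N}$ be $\sqrt{n_g}$ times the average of $(Y_0,\dots,Y_M)$ over group $g$. We assume that $X$ is Gaussian. Its columns are independent, each with covariance $\Sigma$.

A *linear scheme* is a fixed affine subspace $\mathcal A\subset\mathbb R^{p\times N}$, not containing $0$, such that $\mathbb E\langle B,X\rangle=\mu_0$ for all $B\in\mathcal A$. Entries of $X$ that are not evaluated receive coefficient zero. Examples are ACV-IS, ACV-MF, their generalizations [9], and multilevel best linear unbiased estimators [10]. The last may have exponentially many weights.

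The variance of $\langle B,X\rangle$ is $\langle B,\Sigma B\rangle$. Let $V_*$ be its minimum over $\mathcal A$. Let $\hat\Sigma$ be the sample covariance of the first column of $X$ across batches, and define
$$
\hat B=\operatorname*{arg\,min}_{B\in\mathcal A}\langle B,\hat\Sigma B\rangle,\qquad \hat V=\langle\hat B,\hat\Sigma\hat B\rangle .
$$
For ACV-IS and ACV-MF, (3) shows that $\hat B$ corresponds to $\hat\alpha_{\rm plug}$.

The ensemble estimator is $\bar{\mathcal Q}=\langle\hat B,\bar X\rangle$, where $\bar X$ is the average over batches. The matrix $\nu\hat\Sigma$ is Wishart with $\nu$ degrees of freedom and is independent of $\bar X$. Hence $\mathbb E[\bar{\mathcal Q}\mid\hat\Sigma]=\mu_0$ and
$$
\operatorname{Var}[\bar{\mathcal Q}]=\frac{\mathcal L\,V_*}{K},\qquad \mathcal L=\frac{\mathbb E\langle\hat B,\Sigma\hat B\rangle}{V_*}. \tag{4}
$$
The same loss factor arises when $\hat\Sigma$ comes from $K$ independent Gaussian pilot samples.

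## 3 Worst-case loss factor

We first bound the loss factor in terms of the plug-in variance (Theorem 1). We then exhibit ACV estimators with a large loss factor (Proposition 3), and combine the two in Theorem 4. Assume $K\ge M+6$ and set
$$
\kappa_-=\frac{K-1}{K-M},\qquad \kappa_0=\frac{K-1}{K-M-3},\qquad \kappa_+=\frac{K-1}{K-M-5}.
$$
Note that $\kappa_-\le\mathcal L_{\rm cl}\le\kappa_+$.

**Theorem 1.** *For any linear scheme and any $\Sigma\succ0$, the ratio $v=\mathbb E\hat V/V_*$ lies in $[1/\kappa_0,1]$, and*
$$
\mathcal L\le v+\kappa_0(1+\kappa_+)\,v(1-v). \tag{5}
$$

*Proof.* See Appendix C. ∎

The bound $v\le1$ is the familiar downward bias of a plug-in variance; see Eaton [11]. The main tool for (5) is the following Poincaré-type inequality.

For a matrix $Z$ of full column rank $p$, let $s(Z)$ be its smallest singular value, and let $\partial_{ij}$ and $\nabla$ denote derivatives in its entries. We call a smooth map $\beta$ from positive definite $p\times p$ matrices to $\mathbb R^{p\times N}$ *regular* if, for some constant $A$ and all such $Z$,
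$$
\|Z\beta(Z^{\mathsf T}Z)\|\le A\|Z\|,\qquad \|Z\,\partial_{ij}\beta(Z^{\mathsf T}Z)\|\le A\|Z\|/s(Z). \tag{6}
$$

**Proposition 2.** *Let $Z$ be a $\nu\times p$ standard Gaussian matrix with $\nu\ge p+4$. Let $\beta=\beta(Z^{\mathsf T}Z)$ be regular and put $\rho=Z\beta$. Then*
$$
\mathbb E\|\nabla\rho\|^2-\mathbb E\|\rho\|^2\ \ge\ 2(\nu-p-1)\operatorname{Var}[\beta].
$$

*Proof.* See Appendix B. ∎

For the lower bound, two distinct sampling ratios suffice.

**Proposition 3.** *Let $M\ge2$, let $Y_1,\dots,Y_M,G$ be independent standard normal variables, and set*
$$
Y_0=Y_1+\lambda(Y_2+\dots+Y_M)+\varepsilon G .
$$
*Take $r_1=1/w$ for a rational $w\in(0,1)$, and $r_2=\dots=r_M=r$. For both ACV-IS and ACV-MF, as $\varepsilon\downarrow0$ and $r\to\infty$,*
$$
1-R_e^2\to\frac{w}{1+(M-1)\lambda^2},\qquad
\liminf\mathcal L\ \ge\ H(w):=\frac{1+w(\kappa_-^3-1)}{\bigl(1+w(\kappa_--1)\bigr)^2}. \tag{7}
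$$

*Proof.* See Appendix D. ∎

This estimator blends two independent estimates of $\mu_0$. One uses $M-1$ fitted controls and the other uses none. Fitting lowers the apparent variance of the first estimate by about $\kappa_-$, and raises its true variance by about the same factor. The plug-in rule therefore gives it too much weight.

To state the main theorem, define for $\kappa\ge1$
$$
\Lambda(\kappa)=\max_{1/\kappa\le v\le1}\bigl\{v+(\kappa^2+\kappa)v(1-v)\bigr\}
=\begin{cases}\kappa, & \kappa\le\varphi,\\[4pt] \dfrac{(\kappa^2+\kappa+1)^2}{4\kappa(\kappa+1)}, & \kappa>\varphi.\end{cases} \tag{8}
$$

**Theorem 4.** *Let $M\ge2$ and $K\ge M+6$. Let $\mathcal L^*$ be the supremum of $\mathcal L$ over all $\Sigma\succ0$ and over any one of three classes: all ACV-IS allocations, all ACV-MF allocations, or all linear schemes.*

a. *We have*
$$
\Lambda\!\left(\frac{K-1}{K-M}\right)\ \le\ \mathcal L^*\ \le\ \Lambda\!\left(\frac{K-1}{K-M-5}\right).
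$$

b. *If $K-1\ge\varphi^2(M+4)$, then*
$$
1+\frac{M-1}{K-M}\ \le\ \mathcal L^*\ \le\ 1+\frac{M+2}{K-M-5}.
$$

c. *Uniformly in $M$, we have $\mathcal L^*=\Lambda(\mathcal L_{\rm cl})\bigl(1+O(1/(K-M))\bigr)$. Along any sequence with $K-M\to\infty$, the ratio $\mathcal L^*/\mathcal L_{\rm cl}$ tends to one if and only if $\liminf K/M\ge\varphi^2$.*

*Proof.* See Appendix E. ∎

The worst case is thus governed by the number of models. Allowing more groups or more weights does not increase it, to the accuracy of the theorem.

An ensemble ACV estimator improves on the high-fidelity average of the same $nK$ samples exactly when $(1-R_e^2)\mathcal L<1$. For $0<R<1$, let $\kappa_R$ solve $\Lambda(\kappa_R)=1/(1-R^2)$, and put $b(R)=\kappa_R/(\kappa_R-1)$. If $R\le1/\varphi$, then $b(R)=1/R^2$. If $R>1/\varphi$, then
$$
\kappa_R=\frac12\left(\sqrt{\frac{5+3R}{1-R}}-1\right)\qquad\text{and}\qquad b(R)>\frac1{R^2}.
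$$

**Corollary 4.1.** *Let $M\ge2$, $K\ge M+6$, and $e\in\{\text{ACV-IS},\text{ACV-MF}\}$.*

a. *If $K-1>b(R)(M+4)$, then $(1-R_e^2)\mathcal L<1$ for every allocation and covariance with $R_e\ge R$.*

b. *If $K-1<b(R)(M-1)$, then $(1-R_e^2)\mathcal L>1$ for some allocation and covariance with $R_e\ge R$.*

*Proof.* See Appendix F. ∎

## 4 Applications

### 4.1 A conservative variance estimate

The natural estimate of $\operatorname{Var}[\bar{\mathcal Q}]$ is $\hat V/K$. Theorem 1 limits how optimistic it can be on average.

**Theorem 5.** *For $K\ge M+6$, every linear scheme satisfies*
$$
\operatorname{Var}[\bar{\mathcal Q}]\le\frac{(K-1)(K-3)}{(K-M-3)(K-M-5)}\;\frac{\mathbb E\hat V}{K}.
$$

*Proof.* By (4), the ratio of $\operatorname{Var}[\bar{\mathcal Q}]$ to $\mathbb E\hat V/K$ is $\mathcal L/v$. Divide (5) by $v$ and use $v\ge1/\kappa_0$ to obtain
$$
\frac{\mathcal L}{v}\le\kappa_0+\kappa_+(\kappa_0-1)=\frac{\nu(\nu-2)}{d(d-2)}. \qquad ∎
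$$

The multiplier is nearly optimal. Classical control variates form a linear scheme once their known means are subtracted. For them $v=(K-M-1)/(K-1)$, so the exact multiplier is $\frac{(K-1)(K-2)}{(K-M-1)(K-M-2)}$.

### 4.2 Seemingly unrelated regressions

Consider $p\ge3$ regressions $y_i=D_i\theta_i+\epsilon_i\in\mathbb R^{n_0}$, $i=0,\dots,p-1$, with fixed design matrices $D_i$ of full column rank [12]. The rows of $[\epsilon_0,\dots,\epsilon_{p-1}]$ are independent $\mathcal N(0,\Sigma)$ vectors. Let $N$ be the dimension of the span of all regressors, and put $\nu=n_0-N$.

The unrestricted Zellner estimator $\hat\theta$ applies generalized least squares, with $\Sigma$ estimated from the residuals orthogonal to this span. Let $\tilde\theta$ be the estimator that uses the true $\Sigma$.

**Theorem 6.** *If $\nu\ge p+4$, then for every design and every $\Sigma\succ0$,*
$$
\operatorname{Cov}[\hat\theta]\preceq\Lambda\!\left(\frac{\nu}{\nu-p-3}\right)\operatorname{Cov}[\tilde\theta].
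$$
*No constant smaller than $\Lambda\bigl(\nu/(\nu-p+2)\bigr)$ has this property.*

*Proof.* Let row $i$ of $X\in\mathbb R^{p\times N}$ contain the coordinates of the projection of $y_i$ in an orthonormal basis of the span. The residual cross-product matrix is Wishart with $\nu$ degrees of freedom and is independent of $X$.

For any working covariance $\Gamma\succ0$, generalized least squares depends on the data only through $X$. Fix $a\ne0$. By the Gauss–Markov theorem, its estimate of $a^{\mathsf T}\theta$ is $\langle B,X\rangle$, where $B$ minimizes $\langle B,\Gamma B\rangle$ over the affine set of unbiased coefficient matrices. Thus (4) gives the ratio of the two variances, and Theorem 4a gives the upper bound.

Conversely, in an ACV scheme row $0$ of $B$ is a fixed vector $u_0$, and row $i\ge1$ ranges over a line $\mathbb Ru_i$. Choose regressors spanning $\mathbb R^N$ in equation $0$ and $u_i^\perp$ in equation $i$, and append $\nu$ zero rows to each design matrix. The unbiased coefficient matrices for $\sum_g u_{0g}\mathbb EX_{0g}$ are then exactly the members of that scheme. The lower bound follows from Theorem 4a. ∎

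## 5 Analytical example

Take $M=100$ and $K=110$ in Proposition 3, with $r_1=10$ and $99\lambda^2=1$. In the limit $R_e^2=0.95$, so the classical requirement $K>M/R_e^2+2\approx107.3$ is met.

The regression weight has loss factor $13.5$, which gives $0.675$ times the variance of the high-fidelity average. The plug-in weight has loss factor at least $H(0.1)>32.9$, which gives more than $1.64$ times that variance. On the same samples, one weight reduces the variance and the other increases it.

Table 1 compares the limits as $M\to\infty$ with $K/M$ fixed. Here $\kappa=1/(1-M/K)$. The normalized extreme Wishart eigenvalues tend to $(1\pm\sqrt{M/K})^2$, so the ratio in (2) tends to $(2\kappa-1)^2$.

| $K/M$ | Regression, $\kappa$ | Plug-in worst case, $\Lambda(\kappa)$ | Kantorovich, $(2\kappa-1)^2$ |
|---|---|---|---|
| 4 | 1.33 | 1.33 | 2.78 |
| $\varphi^2$ | 1.62 | 1.62 | 5 |
| 2 | 2 | 2.04 | 9 |
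| 1.25 | 5 | 8.01 | 81 |
| 1.1 | 11 | 33.50 | 441 |

*Table 1: Limiting loss factors.*

## 6 Conclusions

We have determined the worst-case cost of plug-in weights up to a shift of five in the number of models. With more than about $2.62$ batches per model, every linear scheme pays essentially no more than the classical loss factor. With fewer, plug-in weights can be worse than regression weights by an unbounded factor.

This excess concerns large model ensembles. For a handful of models, the useful statements are the upper bounds of Theorems 4b and 5. Our results assume Gaussian batch averages and an allocation chosen independently of $\hat\Sigma$. They leave open whether the plug-in ACV weight satisfies $\mathcal L\le\mathcal L_{\rm cl}$ exactly, rather than asymptotically, above the threshold.

## Appendix A. Useful Gaussian identities

Let $Z$ be a standard Gaussian matrix. For a square-integrable function $u(Z)$, let $u^{(k)}$ be its component of Hermite degree $k$. We use the following standard facts; see [13, Chapter 1].

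- **Integration by parts.** For weakly differentiable $u$, we have $\mathbb E\,\partial_{ij}u=\mathbb E[Z_{ij}u]$, provided that $u$ and both integrands are integrable.
- **Hermite expansion.** If $u$ and its weak gradient are square-integrable, then $(\partial_{ij}u)^{(k-1)}=\partial_{ij}u^{(k)}$ and $\mathbb E\|\nabla u\|^2=\sum_kk\,\mathbb E\|u^{(k)}\|^2$. The operator $Z_{ij}-\partial_{ij}$ is the adjoint of $\partial_{ij}$.
- **Divergence identity.** For polynomials $u_1,\dots,u_p$ with values in $\mathbb R^N$, and for fixed $i$,
$$
\mathbb E\Bigl\|\sum_j(Z_{ij}-\partial_{ij})u_j\Bigr\|^2=\sum_j\mathbb E\|u_j\|^2+\sum_{j,l}\mathbb E\langle\partial_{ij}u_l,\partial_{il}u_j\rangle. \tag{A.1}
$$
By Cauchy–Schwarz, the last sum is at most $\sum_{j,l}\mathbb E\|\partial_{ij}u_l\|^2$.

If $Z$ is $m\times p$ with $m\ge p+2$, then $S=Z^{\mathsf T}Z$ has density proportional to $(\det S)^{(m-p-1)/2}e^{-\operatorname{tr}S/2}$, and $\mathbb ES^{-1}=I/(m-p-1)$. Since $\|Z\|$ is independent of $Z/\|Z\|$, it follows that $\mathbb E[\|Z\|^as(Z)^{-2}]<\infty$ for every $a\ge0$.

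This justifies all differentiations under expectations below. Suppose that (6) holds, and put $\rho=Z\beta$ and $\xi=Z^{\mathsf T}\rho$. Then, up to a polynomial in $\|Z\|$,

- $\rho$ and $\xi$ are bounded;
- $\beta$, $\nabla\rho$, $\nabla\xi$ and $ZS^{-1}$ are $O(1/s)$;
- $\nabla\beta$ and $\nabla(ZS^{-1})$ are $O(1/s^2)$.

Every integrand below is therefore bounded by a polynomial times $s^{-2}$. Moreover, almost every line parallel to a coordinate axis avoids the rank-deficient matrices, because deleting one row almost surely leaves rank $p$. The classical derivatives are thus weak derivatives.

## Appendix B. Proof of Proposition 2

We absorb a determinant by removing two Gaussian rows, and then use parity. Trading determinants for a shift in dimension is a classical device for harmonic polynomials of a matrix argument [14]. Identity (B.3) below is of Stein–Haff type [15].

Both sides of the inequality add over columns, so let $N=1$. Define the following functions of $S$:
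$$
\xi=S\beta,\qquad h=\beta^{\mathsf T}S\beta=\|\rho\|^2,\qquad \tau=\operatorname{tr}S^{-1},\qquad \dot h=\tfrac{\mathrm d}{\mathrm dt}h(S+tI)\big|_{t=0}.
$$
Let $Z'$ be a $(\nu-2)\times p$ standard Gaussian matrix, and let $\mathbb E'$ denote expectation with $S=Z'^{\mathsf T}Z'$. The Wishart density gives
$$
\mathbb E'[\det S\cdot u(S)]=\omega\,\mathbb E[u(S)]
$$
for a constant $\omega>0$.

For each set $\mathcal I$ of $p-1$ row indices, define
$$
\Psi_{\mathcal I}(Z')=\det\begin{bmatrix}Z'_{\mathcal I}\\ \xi(S)^{\mathsf T}\end{bmatrix},\qquad \Psi=(\Psi_{\mathcal I})_{\mathcal I}.
$$
By the Cauchy–Binet formula, for $x,y\in\mathbb R^p$,
$$
\sum_{\mathcal I}\det\begin{bmatrix}Z'_{\mathcal I}\\ x^{\mathsf T}\end{bmatrix}\det\begin{bmatrix}Z'_{\mathcal I}\\ y^{\mathsf T}\end{bmatrix}=\det(S+xy^{\mathsf T})-\det S=\det S\cdot x^{\mathsf T}S^{-1}y. \tag{B.1}
$$
In particular, $\mathbb E'\|\Psi\|^2=\omega\,\mathbb Eh$. Since $\nu-2\ge p+2$, Appendix A shows that $\Psi$ and $\nabla\Psi$ are square-integrable.

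**Step 1: the gradient of $\Psi$.** Multiplying $Z'$ on the left by an orthogonal matrix transforms $\Psi$ by the $(p-1)$th compound of that matrix, which is orthogonal. Hence $\|\nabla\Psi\|^2$ depends only on $S$. So does $\|\nabla\rho\|^2$. We may therefore evaluate both at matrices consisting of an invertible $p\times p$ block $T$, with $T^{\mathsf T}T=S$, followed by zero rows.

Put $q(T)=T\beta(T^{\mathsf T}T)$. Then $\xi=T^{\mathsf T}q$ and $h=\|q\|^2$. The matrix $Z$ has $d+1$ zero rows, and each contributes $\|\beta\|^2$ to $\|\nabla\rho\|^2$. Thus
$$
\|\nabla\rho\|^2=\|\nabla_Tq\|^2+(d+1)\|\beta\|^2 .
$$

While the lower rows of $Z'$ vanish, the only components of $\Psi$ that can be nonzero are $\pm q_k\det T$, for $k=1,\dots,p$. We have $\nabla_T\det T=\det T\cdot T^{-\mathsf T}$, and the derivative of $T^{\mathsf T}T$ in the direction $T^{-\mathsf T}$ is $2I$. So the entries of $T$ contribute
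$$
\det S\,\bigl(\|\nabla_Tq\|^2+2\dot h+\tau h\bigr)
$$
to $\|\nabla\Psi\|^2$.

Now perturb entry $j$ of one of the $d-1$ zero rows of $Z'$. This leaves $S$ unchanged to first order. Put $y=T^{-\mathsf T}e_j$. The components that change are those for which $\mathcal I$ contains the perturbed row and all but two rows $k<l$ of $T$. Their derivatives are $\pm\det T\,(y_kq_l-y_lq_k)$, whose squares sum to
$$
\det S\,\bigl(\|y\|^2\|q\|^2-(y^{\mathsf T}q)^2\bigr)=\det S\,\bigl((S^{-1})_{jj}h-\beta_j^2\bigr).
$$
Summing all contributions gives
$$
\|\nabla\Psi\|^2=\det S\,\bigl(\|\nabla\rho\|^2-2d\|\beta\|^2+d\,\tau h+2\dot h\bigr). \tag{B.2}
$$

The vector field $ZS^{-1}$ on $\mathbb R^{\nu\times p}$ has divergence $(\nu-p-1)\tau=d\,\tau$. It also satisfies $\langle ZS^{-1},\nabla h\rangle=2\dot h$ and $\langle ZS^{-1},Z\rangle=p$. Integration by parts yields
$$
\mathbb E[d\,\tau h+2\dot h]=p\,\mathbb Eh. \tag{B.3}
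$$
Combining (B.2) and (B.3), we obtain
$$
\mathbb E'\|\nabla\Psi\|^2=\omega\bigl(\mathbb E\|\nabla\rho\|^2-2d\,\mathbb E\|\beta\|^2+p\,\mathbb Eh\bigr). \tag{B.4}
$$

**Step 2: parity.** The function $\Psi_{\mathcal I}$ is odd in each row in $\mathcal I$ and even in every other row. Its Hermite degrees therefore lie in $\{p-1,p+1,\dots\}$, and
$$
\mathbb E'\|\nabla\Psi\|^2\ge(p+1)\,\mathbb E'\|\Psi\|^2-2\,\mathbb E'\|\Psi^{(p-1)}\|^2. \tag{B.5}
$$

The component $\Psi_{\mathcal I}^{(p-1)}$ is multilinear in the rows in $\mathcal I$. It is alternating, because exchanging two of these rows changes the sign of $\Psi_{\mathcal I}$. Hence
$$
\Psi_{\mathcal I}^{(p-1)}=\det\begin{bmatrix}Z'_{\mathcal I}\\ x^{\mathsf T}\end{bmatrix}
$$
for a constant vector $x$. By exchangeability of the rows, $x$ does not depend on $\mathcal I$.

Orthogonality gives $\mathbb E'\|\Psi^{(p-1)}\|^2=\mathbb E'\langle\Psi,\Psi^{(p-1)}\rangle$. By (B.1) and $\mathbb ES^{-1}=I/d$, this reads
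$$
\omega\|x\|^2/d=\omega\,x^{\mathsf T}\mathbb E\beta .
$$
Thus $\|x\|\le d\|\mathbb E\beta\|$, and $\mathbb E'\|\Psi^{(p-1)}\|^2\le\omega d\|\mathbb E\beta\|^2$. Inserting this bound and (B.4) into (B.5) gives
$$
\mathbb E\|\nabla\rho\|^2-2d\,\mathbb E\|\beta\|^2+p\,\mathbb Eh\ \ge\ (p+1)\,\mathbb Eh-2d\|\mathbb E\beta\|^2,
$$
which is the claim. ∎

## Appendix C. Proof of Theorem 1

After normalizing the problem, we bound the mean and the variance of the estimated coefficients separately.

**Step 1: normalization.** Replace $B$ by $\Sigma^{1/2}B/\sqrt{V_*}$. The scheme becomes $\beta_*+\mathcal A_0$, where $\mathcal A_0$ is a linear subspace, $\beta_*\perp\mathcal A_0$, and $\|\beta_*\|=1$. Let $Z$ be a $\nu\times p$ standard Gaussian matrix and $S=Z^{\mathsf T}Z$. Define
$$
\beta=\operatorname*{arg\,min}_{B\in\beta_*+\mathcal A_0}\|ZB\|^2,\qquad \rho=Z\beta,\qquad \xi=S\beta .
$$
Then $\mathcal L=\mathbb E\|\beta\|^2$ and $\nu v=\mathbb E\|\rho\|^2$.

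The normal equations say that $\xi\perp\mathcal A_0$. Consequently,
$$
\langle B,\xi\rangle=\|\rho\|^2\ \text{ for all }B\in\beta_*+\mathcal A_0,\qquad \langle\partial_{ij}\beta,\partial_{ij}\xi\rangle=0. \tag{C.1}
$$
The second identity holds because $\partial_{ij}\beta\in\mathcal A_0$ and $\partial_{ij}\xi\perp\mathcal A_0$. Writing $\beta_j$ and $\rho_i$ for rows, we have
$$
\partial_{ij}\rho=e_i\beta_j+Z\partial_{ij}\beta,\qquad \partial_{ij}\xi=e_j\rho_i+Z^{\mathsf T}\partial_{ij}\rho. \tag{C.2}
$$

The map $\beta$ is regular. Indeed, it is smooth, $\|\rho\|\le\|Z\beta_*\|\le\|Z\|$, and (C.1) and (C.2) give
$$
\|Z\partial_{ij}\beta\|^2=-\langle\partial_{ij}\beta_j,\rho_i\rangle-\langle(Z\partial_{ij}\beta)_i,\beta_j\rangle\le2\|Z\partial_{ij}\beta\|\,\|\rho\|/s(Z).
$$

Put $\bar\beta=\mathbb E\beta\in\beta_*+\mathcal A_0$ and $\bar\xi=\mathbb E\xi/\nu$. By (C.1), $\langle\bar\beta,\bar\xi\rangle=\langle\beta_*,\bar\xi\rangle=v$, so $\|\bar\xi\|\ge v$. Therefore
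$$
\delta:=\frac1\nu\,\mathbb E\|\rho-Z\bar\xi\|^2=v-\|\bar\xi\|^2\le v(1-v). \tag{C.3}
$$
In particular, $v\le1$.

**Step 2: the mean of $\beta$.** We have $S^{-1}Z^{\mathsf T}(\rho-Z\bar\xi)=\beta-\bar\xi$ and $\mathbb E[Z^{\mathsf T}(\rho-Z\bar\xi)]=0$. Hence, for every fixed matrix $B$,
$$
\langle B,\bar\beta-\bar\xi\rangle=\mathbb E\bigl\langle Z(S^{-1}-I/\nu)B,\ \rho-Z\bar\xi\bigr\rangle .
$$
Moreover, $\mathbb E\|Z(S^{-1}-I/\nu)B\|^2=(1/d-1/\nu)\|B\|^2$. Since $\kappa_0=\nu/d$, Cauchy–Schwarz gives $\|\bar\beta-\bar\xi\|^2\le(\kappa_0-1)\delta$. It follows that
$$
\|\bar\beta\|^2=\|\bar\beta-\bar\xi\|^2+2v-\|\bar\xi\|^2\le v+\kappa_0\delta. \tag{C.4}
$$
As $\|\bar\beta\|\ge1$, (C.3) and (C.4) give $1-v\le\kappa_0v(1-v)$. Thus $v\ge1/\kappa_0$.

**Step 3: an identity.** Define
$$
J=\tfrac12\bigl(\mathbb E\|\nabla\rho\|^2-\mathbb E\|\rho\|^2\bigr),
$$
and let $\eta\in\mathbb R^{p\times N}$ have rows $\eta_j=\sum_i\partial_{ij}\rho_i$. Integration by parts gives $\mathbb E\eta=\nu\bar\xi$. By (C.1) and (C.2),
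$$
\begin{aligned}
0=\langle\partial_{ij}\beta,\partial_{ij}\xi\rangle
&=\langle\partial_{ij}\beta_j,\rho_i\rangle+\|\partial_{ij}\rho\|^2-\langle\beta_j,\partial_{ij}\rho_i\rangle\\
&=\partial_{ij}\langle\beta_j,\rho_i\rangle+\|\partial_{ij}\rho\|^2-2\langle\beta_j,\partial_{ij}\rho_i\rangle .
\end{aligned}
$$
Sum over $i$ and $j$, and take expectations. The first term contributes $\mathbb E\sum_{i,j}Z_{ij}\langle\beta_j,\rho_i\rangle=\nu v$. Hence $\mathbb E\|\nabla\rho\|^2=2\,\mathbb E\langle\beta,\eta\rangle-\nu v$. Since $\langle\bar\beta,\mathbb E\eta\rangle=\nu v$, this is equivalent to
$$
J=\mathbb E\langle\beta-\bar\beta,\ \eta-\mathbb E\eta\rangle. \tag{C.5}
$$

**Step 4: the variance of $\beta$.** Fix $k\ge2$ and put $u=\eta^{(k-1)}$, so that $u_j=\sum_i\partial_{ij}\rho_i^{(k)}$. Use adjointness, then Cauchy–Schwarz, then (A.1) summed over $i$:
$$
\mathbb E\|u\|^2=\sum_i\mathbb E\Bigl\langle\sum_j(Z_{ij}-\partial_{ij})u_j,\ \rho_i^{(k)}\Bigr\rangle
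\le\Bigl((\nu+k-1)\,\mathbb E\|u\|^2\;\mathbb E\|\rho^{(k)}\|^2\Bigr)^{1/2}.
$$
Thus $\mathbb E\|\eta^{(k-1)}\|^2\le(\nu+k-1)\,\mathbb E\|\rho^{(k)}\|^2$.

Because $Z\bar\xi$ has degree one, (C.3) gives $\sum_{k\ge2}\mathbb E\|\rho^{(k)}\|^2\le\nu\delta$. Because $\rho$ is odd in $Z$, we have $\rho^{(0)}=0$, and so $\sum_{k\ge2}(k-1)\,\mathbb E\|\rho^{(k)}\|^2=2J$. Summing over $k\ge2$ yields
$$
\operatorname{Var}[\eta]\le\nu^2\delta+2J .
$$

Proposition 2 says that $\operatorname{Var}[\beta]\le J/d$. Together with (C.5), this gives
$$
J^2\le\operatorname{Var}[\beta]\operatorname{Var}[\eta]\le\frac Jd\,(\nu^2\delta+2J).
$$
Since $d\ge3$, we conclude that $J\le\nu^2\delta/(d-2)$, and hence
$$
\operatorname{Var}[\beta]\le\frac{\nu^2}{d(d-2)}\,\delta=\kappa_0\kappa_+\delta. \tag{C.6}
$$
Finally, $\mathcal L=\|\bar\beta\|^2+\operatorname{Var}[\beta]$. Adding (C.4) and (C.6), and applying (C.3), proves (5). ∎

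## Appendix D. Proof of Proposition 3

**The limiting problem.** Realize $\hat\Sigma$ for all $\varepsilon$ from a single sample covariance of $(Y_1,\dots,Y_M,G)$. For both schemes, $F$ converges to the matrix with entries $1-w$ in its first row and column, and $1$ elsewhere. This limit is positive semidefinite with positive diagonal. By the Schur product theorem, the limits of $C\circ F$ and $\hat C\circ F$ are positive definite.

Hence the optimal variance converges, and the plug-in weight converges almost surely. By Fatou's lemma, it suffices to treat $\varepsilon=0$ and $r=\infty$.

Put $t=1+(1-w)\alpha_1$ and $a=(\lambda+\alpha_2,\dots,\lambda+\alpha_M)^{\mathsf T}$. For a covariance matrix $\Gamma$ of $(Y_1,\dots,Y_M)$, the right side of (3) becomes
$$
\begin{bmatrix}t\\a\end{bmatrix}^{\mathsf T}\Gamma\begin{bmatrix}t\\a\end{bmatrix}+\frac{w}{1-w}(1-t)^2\,\Gamma_{11}. \tag{D.1}
$$
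For the true value $\Gamma=I$, the minimum is $w$. Since $\Sigma_{00}=1+(M-1)\lambda^2$, this proves the first part of (7).

**The plug-in weight.** The plug-in rule minimizes (D.1) with $\nu\Gamma=[z,Z_2]^{\mathsf T}[z,Z_2]$. Here $z\in\mathbb R^\nu$ and $Z_2\in\mathbb R^{\nu\times m}$ are independent and standard Gaussian, and $m=M-1$. Define
$$
\hat b=(Z_2^{\mathsf T}Z_2)^{-1}Z_2^{\mathsf T}z,\qquad U=\frac{\|z-Z_2\hat b\|^2}{\|z\|^2}.
$$
The minimizer is $a=-t\hat b$, with
$$
t=t(U)=\frac{w}{w+(1-w)U}.
$$

Given $Z_2$, the variables $U$ and $\|z\|^2$ and the direction of $Z_2\hat b$ are independent. The direction is uniform in the column space of $Z_2$, and $U$ has the $\mathrm{Beta}((\nu-m)/2,m/2)$ distribution. Therefore $\mathbb EU=1/\kappa_-$, and
$$
\mathbb E\bigl[\|\hat b\|^2\mid U\bigr]=\nu(1-U)\,\frac{\mathbb E\operatorname{tr}(Z_2^{\mathsf T}Z_2)^{-1}}{m}=\frac{\nu(1-U)}{\nu-m-1}\ge\kappa_-(1-U).
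$$

**The loss factor.** Evaluate (D.1) at this minimizer with $\Gamma=I$, and divide by $w$. This gives $\mathcal L\ge\mathbb E\,\psi(U)$, where
$$
\psi(U)=\frac{t^2\bigl(1+\kappa_-(1-U)\bigr)}{w}+\frac{(1-t)^2}{1-w}
=1+\frac{(t-w)^2}{w(1-w)}+\frac{\kappa_-(1-U)\,t^2}{w}.
$$
On $[0,1]$, the functions $t-w$, $t$ and $1-U$ are nonnegative, decreasing and convex. Products of such functions are convex, so $\psi$ is convex. Jensen's inequality gives
$$
\mathcal L\ge\psi(1/\kappa_-)=\frac{w\kappa_-^3+1-w}{(w\kappa_-+1-w)^2}=H(w). \qquad ∎
$$

## Appendix E. Proof of Theorem 4

We first verify (8). Put $g_\kappa(v)=v+(\kappa^2+\kappa)v(1-v)$. Then $g_\kappa(1/\kappa)=\kappa$, and the vertex of this parabola is at
$$
v_\kappa=\frac{\kappa^2+\kappa+1}{2(\kappa^2+\kappa)}<1 .
$$
We have $v_\kappa>1/\kappa$ exactly when $\kappa^2>\kappa+1$, that is, when $\kappa>\varphi$. Evaluating at the endpoint or at the vertex gives (8). It also shows that $\Lambda(\kappa)>\kappa$ for $\kappa>\varphi$. By (8), $\Lambda$ is continuous and strictly increasing.

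*Part a.* Since $\kappa_0\le\kappa_+$, Theorem 1 gives $\mathcal L\le g_{\kappa_+}(v)$ with $v\in[1/\kappa_+,1]$. This is the upper bound.

For the lower bound, substitute $v=1/(1+w(\kappa_--1))$ in (7). Then $H(w)=g_{\kappa_-}(v)$. As $w$ ranges over the rationals in $(0,1)$, these values of $v$ are dense in $[1/\kappa_-,1]$. Hence $\mathcal L^*\ge\Lambda(\kappa_-)$.

*Part b.* The hypothesis is equivalent to $\kappa_+\le\varphi$. The lower bound in part a then equals $\kappa_-$. Also,
$$
1+\kappa_0(1+\kappa_+)\le1+\kappa_++\kappa_+^2\le2(1+\kappa_+),
$$
so the vertex of the parabola in (5) is at most $1/\kappa_0$. Its maximum on $[1/\kappa_0,1]$ is therefore
$$
1+\kappa_+\Bigl(1-\frac1{\kappa_0}\Bigr)=1+\frac{M+2}{K-M-5}.
$$

*Part c.* The function $\Lambda(\kappa)/\kappa^2$ is decreasing. Indeed, it equals $1/\kappa$ for $\kappa\le\varphi$, and otherwise it equals
$$
\frac14\Bigl(1+\frac1\kappa\Bigr)\Bigl(1+\frac1{\kappa^2+\kappa}\Bigr)^2 .
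$$
It follows that
$$
\frac{\Lambda(\kappa_+)}{\Lambda(\kappa_-)}\le\Bigl(\frac{K-M}{K-M-5}\Bigr)^2 .
$$
Both $\mathcal L^*$ and $\Lambda(\mathcal L_{\rm cl})$ lie between $\Lambda(\kappa_-)$ and $\Lambda(\kappa_+)$, which proves the first assertion.

The continuous function $\Lambda(\kappa)/\kappa$ equals one on $[1,\varphi]$, exceeds one beyond $\varphi$, and tends to infinity. Thus $\mathcal L^*/\mathcal L_{\rm cl}\to1$ exactly when $\limsup\mathcal L_{\rm cl}\le\varphi$. Since $\varphi/(\varphi-1)=\varphi^2$, this is equivalent to $\liminf K/M\ge\varphi^2$. ∎

## Appendix F. Proof of Corollary 4.1

*Part a.* The hypothesis is equivalent to $\kappa_+<\kappa_R$. Theorem 4a gives $\mathcal L<1/(1-R^2)$, and the claim follows.

*Part b.* The hypothesis is equivalent to $\kappa_->\kappa_R$, so $(1-R^2)\Lambda(\kappa_-)>1$. By Appendix E, $H$ attains its maximum $\Lambda(\kappa_-)$ on $[0,1]$ at
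$$
w_*=\min\Bigl\{1,\ \frac{\kappa_-^2+\kappa_--1}{\kappa_-^3-1}\Bigr\}>\frac1{\kappa_-}.
$$
Since $\Lambda(\kappa_-)\ge\kappa_-$, we also have $w_*H(w_*)>1$. Hence some rational $w\in(0,1)$ near $w_*$ satisfies $\min(w,1-R^2)\,H(w)>1$. Choose $\lambda$ so that
$$
\frac1{H(w)}<\frac{w}{1+(M-1)\lambda^2}<\min(w,1-R^2).
$$
By Proposition 3, all sufficiently small $\varepsilon$ and large $r$ give $R_e>R$ and $(1-R_e^2)\mathcal L>1$. ∎
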